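# Horizon-Free Regret for Linear Mixture Stochastic Shortest Path Requires Quadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to learn a Stochastic Shortest Path (SSP) problem with a $d$-dimensional linear mixture kernel. Let $B$ bound the optimal expected cost, let $c_{\min}$ be the smallest cost, and let $K$ be the number of episodes. The algorithm LEVIS$^{++}$ of Di et al. (2023) stores $d\times d$ matrices, and its regret $\tilde O(dB\sqrt K+d^2B)$ depends only logarithmically on the effective horizon $H=B/c_{\min}$. We prove that such a guarantee is impossible with $o(d^2)$ bits. With $d^{2-\delta}$ bits and $\log H=d^{o(1)}$, every randomized learner suffers regret $BH^{1-o(1)}/d^4$ on some two-action instance, already in its first episode. The exponent of $H$ is sharp: we give a learner with $\tilde O(d)$ bits and regret $\tilde O(dB\sqrt K+\mathrm{poly}(d)\,BH)$.

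## 1 Introduction

In an SSP problem, an agent pays a cost at each step until it arrives at a goal. When individual costs are small, even the optimal policy may take about $H=B/c_{\min}$ steps. A regret bound is called *horizon-free* if it is polynomial in the dimension and only polylogarithmic in $H$.

For linear mixture SSPs, the first algorithms had regret polynomial in $1/c_{\min}$ or in the optimal hitting time (Min et al., 2022; Chen et al., 2022). Di et al. (2023) removed this dependence, and their leading term matches the $\Omega(dB\sqrt K)$ lower bound of Min et al. (2022). Their method regresses $O(\log H)$ moments of the value function and keeps covariance matrices for each of them.

However, the unknown model consists of only $d$ numbers, and everything else is known or visible in the current state. It is therefore not clear that any matrix has to be remembered. This leads to the question:

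> *How much of the guarantee of LEVIS$^{++}$ survives with subquadratic memory?*

We show that the leading term survives and horizon-freeness does not.

- We construct instances on which an $m$-bit learner has regret $\Omega\big(B\binom{p+\ell}{p}\big)$, where $p\asymp d/\sqrt m$ and $\ell\asymp\log(H/d^3)/\log p$. The learner may use unlimited computation.
- We give a learner with $\tilde O(d)$ bits, the optimal leading term, and an additive term linear in $H$. Hence the optimal exponent of $H$ is one for every memory size from $d^{1+\delta}$ to $d^{2-\delta}$.
- A variant with $\tilde O(d^2)$ bits is horizon-free, so both sides of the threshold hold in the same finite-precision model.

**Table 1.** Memory and regret for linear mixture SSPs. The last two rows concern horizons with $\log H=d^{o(1)}$.

| Result | Memory | Regret |
|---|---|---|
| LEVIS$^{++}$ (Di et al., 2023) | $\tilde O(d^2)$ reals | $\tilde O(dB\sqrt K+d^2B)$ |
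| **Theorem 5.3(a)** | $\tilde O(d)$ bits | $\tilde O(dB\sqrt K+d^{14}BH)$ |
| **Theorem 5.3(b)** | $\tilde O(d^2)$ bits | $\tilde O(dB\sqrt K+d^{10}B)$ |
| Lower bound (Min et al., 2022) | unlimited | $\Omega(dB\sqrt K)$ |
| **Corollary 5.2(a)** | $d^{2-\delta}$ bits | at least $BH^{1-o(1)}/d^4$ |
| **Corollary 5.2(b)** | $o(d^2)$ bits | at least $Bd^{\omega(1)}$ |

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. The symbols $\lesssim$ and $O$ hide absolute constants, and $\tilde O$ also hides logarithmic factors. For distributions $P,Q$, let $D(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. A *frame* is a matrix with orthonormal rows. We set $0/0=0$.

## 2 Related Work

**Horizon-free SSP.** Cohen et al. (2021) and Tarbouriech et al. (2021) obtained nearly minimax regret for tabular SSPs. Di et al. (2023) treated linear mixtures using the moment estimator of Zhou and Gu (2022). Chen et al. (2023) proved an obstruction to horizon-free regret when costs can vanish and the hitting time is unknown. In our instances all costs are equal, and the hitting time is known up to a constant.

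**Learning with bounded memory.** Following Raz (2016), Sharan et al. (2019) used high moments of random projections to prove memory–sample trade-offs for regression with independent Gaussian examples. For exact measurements, OpenAI (2026a,b) showed that $\Omega(d\log(1/\epsilon))$ samples are needed with subquadratic memory. Our Lemma 6.1 is in the same spirit: one batch of measurements improves precision by a bounded factor. Dagan et al. (2019) gave quadratic space bounds for streaming linear prediction.

**Optimization with bounded memory.** Marsden et al. (2022) and Menart et al. (2026) studied memory–query trade-offs. The closest work to ours is Blanchard (2024), who proved query bounds polynomial in the accuracy for feasibility problems. They cover deterministic algorithms with $d^{2-\delta}$ bits and randomized algorithms with $d^{5/4-\delta}$ bits. We borrow the idea of resampling subspaces on nested time scales from that paper.

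**Algorithmic ingredients.** Our learner combines several known devices:

- a terminal penalty (Cohen et al., 2021);
- online estimation in Hellinger distance (Foster et al., 2021);
- barrier regularization (Abernethy et al., 2008; Bubeck and Eldan, 2015);
- the classical center-of-gravity method;
- elimination for misspecified linear bandits (Lattimore et al., 2020).

## 3 Preliminaries

**Stochastic Shortest Path.** The state and action spaces are finite. Each episode starts at $s_{\rm init}$ and ends at an absorbing, cost-free goal $g$. Other costs are known and lie in $[c_{\min},1]$, with $c_{\min}>0$. Let $V^*(s)$ be the least expected cost of reaching $g$ from $s$. The learner knows a bound $B\ge\max\{1,\max_sV^*(s)\}$, and we put $H=B/c_{\min}$.

**Assumption 3.1 (Linear mixture).** The kernel is $P_{\theta^*}$, where $P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle$, the map $\phi$ is known, and $\|\theta^*\|\le C_\theta$ for a known $C_\theta$. Moreover, $\|\sum_{s'}\phi(s'|s,a)V(s')\|\le1$ for all $V$ with values in $[0,1]$.

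Di et al. write $C_\theta=1$. Taken literally, this forces $\theta^*=\sum_{s'}\phi(s'|s,a)$ by Cauchy–Schwarz and leaves nothing to learn. Our hard instances have $C_\theta=2$, and our upper bounds are logarithmic in $C_\theta$.

Let $\Theta$ be the compact convex set of parameters of norm at most $C_\theta$ that define a kernel with $g$ absorbing. Since probabilities sum to one, every affine function on $\Theta$ is linear.

**Memory.** An *$m$-bit learner* holds a string $\mu_t\in\{0,1\}^m$. It chooses $a_t$ from $(t,\mu_t,s_t)$, and then $\mu_{t+1}$ from $(t,\mu_t,s_t,a_t,s_{t+1})$. The initial string and both rules may be randomized, and may depend arbitrarily on $K$ and the known problem data. Only information carried between steps is charged.

**Regret.** $R_K$ is the total cost of $K$ episodes minus $KV^*(s_{\rm init})$.

## 4 The Hard Instance and the Proposed Algorithm

### 4.1 Instance Description

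Fix integers $m\ge d$, $\ 2\le p\le d/(12\sqrt m)$ and $\ell\ge1$. Put
$$q=\lceil\sqrt m\rceil,\qquad n_j=q+4q(p-j),\qquad n=n_0\le5pq<d,\qquad N=\binom{p+\ell}{p},$$
$$\Gamma=203\sqrt p,\qquad \epsilon=\tfrac13(2\Gamma)^{-\ell},\qquad J=\lceil8n\epsilon^{-2}\log(200qN)\rceil,\qquad L=\lfloor H/4\rfloor .$$
The unknown is a vector $z\in\mathbb R^n$ with $\|z\|\le2\sqrt n$. The actions are $0$ and $1$, and every step costs $c_{\min}$.

Consider the tree of sequences $(i_1,\dots,i_j)$, $0\le j\le p$, of nonnegative integers with sum at most $\ell$. It has $N$ leaves, all at depth $p$. Each node at depth $j\ge1$ receives an independent uniform $n_j\times n_{j-1}$ frame. To keep the state space finite, each frame is rounded to a finite net of frames of mesh $1/(100NLp)$.

An episode visits the leaves in lexicographic order and runs one *test* at each. Let $A_1,\dots,A_p$ be the frames on the path to the leaf, and let $U=A_p\cdots A_1$. A test has four parts and is padded with idle steps, before the verdict, to length $L$.

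1. **Entry.** The entry state records only the leaf and the frames shared with the previous test. One transition draws the other frames on the path.
2. **Prediction.** The learner's actions spell, in binary, a point $\hat y$ of a grid with spacing $\epsilon$ covering $[-2\sqrt n,2\sqrt n]^q$.
3. **Measurement.** For each row $x_i$ of $U$, the environment draws $J$ signs, one per step, with probabilities $\frac12\pm\langle x_i,z\rangle/(4\sqrt n)$. Let $\tilde y_i$ be $2\sqrt n$ times their average.
4. **Verdict.** The test is *passed* if $\|\hat y-\tilde y\|_\infty\le2\epsilon$. After a pass, or after the last test, the next state is $g$. Otherwise it is the next entry state.

During a test, the state records the leaf, the step, the frames on the path, the bits written and the signs drawn.

### 4.2 Algorithm Description

Put $\iota=\log(3dC_\theta KH)$, $\ T=\lceil3H\lceil\log_2(4K)\rceil\rceil$ and $\bar B=Tc_{\min}$.

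A *trial* follows one stationary policy until it reaches $g$ or until $\sum_t\lfloor c_t/c_{\min}\rfloor\ge T$. It *succeeds* if it reaches $g$. A trial lasts at most $T$ steps and costs at most $3\bar B$. Its *loss* is
$$f=\frac{\text{cost}+42\bar B\cdot\mathbf 1\{\text{failure}\}}{45\bar B}\in[0,1].$$
For a given start state, $D_\pi(\theta,\theta')$ denotes $D$ between the laws of a trial of $\pi$ under $\theta$ and under $\theta'$.

Among the parameters in $\Theta$ whose optimal values are at most $B$, fix a maximal $1/(4KT)$-separated set. Let $\Pi$ contain one optimal policy for each of its points. Then $\log|\Pi|=O(d\iota)$.

The algorithm uses three components from Section 6.2:

- a short list of policies, $\mathrm{Probe}$, with an associated number $\kappa\asymp1/(d^3\iota)$;
- linear approximations of the expected loss, with an absolute constant $C_2\ge1$;
- an estimator with inputs $(\mathcal C,W,\alpha)$, which supplies an estimate $\hat\theta$ before each trial of a run of fixed length.

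**Algorithm 1.** Each episode begins with a *main trial*. If it fails, *rescue trials* follow until $g$ is reached.

*Rescue trials* use an estimator with inputs $(\Theta,1,\kappa/400)$. It persists across episodes and restarts whenever its run ends. From state $s$, with probability $1/2$, play the policy in $\Pi$ most likely to succeed under $\hat\theta$. Otherwise play a uniform member of $\mathrm{Probe}(s,\Pi,\hat\theta,1/100)$.

*Main trials* proceed in phases $j=1,2,\dots$, starting with $\mathcal C_0=\Theta$ and $\Pi_1=\Pi$. Put $\zeta_j=2^{-j}/(4C_2d^{7/2})$.

1. **Localize.** Perform $O(\iota)$ fresh runs of the estimator with inputs $(\mathcal C_{j-1},2^{1-j},\kappa\zeta_j/16)$. In each trial, play a uniform member of $\mathrm{Probe}(s_{\rm init},\Pi_j,\hat\theta,\zeta_j/4)$. From each run, keep the estimate at a uniform index chosen in advance. Let $\mathcal C_j$ consist of those $\theta\in\mathcal C_{j-1}$ for which $\max_{\pi\in\Pi_j}D_\pi(\theta,\hat\theta)\le\zeta_j/4$ holds for more than half of the kept estimates.
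2. **Eliminate.** For $\pi\in\Pi_j$, take the vector $x_\pi$ given by Lemma 6.3 on $\mathcal C_j$. Take the design $\rho$ and the whitened vectors $\bar x_\pi$ of Lemma E.5. Play $O(4^jd^2\iota)$ trials with $\pi\sim\rho$, and let $b$ be the average of $f\bar x_\pi$. Let $\Pi_{j+1}$ consist of the policies whose score $\langle\bar x_\pi,b\rangle$ is within $2^{1-j}$ of the smallest.

A step can be undefined only if $\theta^*$ has been discarded. In that case the remaining main trials use a fixed policy.

### 4.3 Key Techniques

**Hardness when only $d$ numbers are hidden.** A feasibility oracle can hide its subspaces, but a linear mixture SSP must display them in the state. Our construction relies only on the fact that old frames disappear. Even exact knowledge of a projection of $z$ is worth only a factor $O(\sqrt p)$ in precision once its frame is gone.

The path to a leaf passes at most $\ell$ completed subtrees, so precision about $p^{-\ell/2}$ stays out of reach. Testing that precision takes about $p^\ell$ steps, and there are about $p^\ell/\ell!$ tests.

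**Keeping $H$ out of the leading term.** A first-order estimator pays a factor $H$, so we use it only to reach *squared* Hellinger error about $2^{-j}$. The expected loss is then linear in $\theta$ up to error about $2^{-j}$. The remaining work is a linear bandit problem whose design matrix can be recomputed instead of stored.

## 5 Main Results

**Theorem 5.1 (Lower bound).** There is an absolute constant $C_0$ with the following property. Let $m\ge d$, $\ 2\le p\le d/(12\sqrt m)$ and $\ell\ge1$ be integers, and suppose $H\ge d^3(C_0p)^\ell$.

The instances of Section 4.1 satisfy Assumption 3.1 with $C_\theta=2$, and have $B/5\le\max_sV^*(s)\le B$. For every $K\ge1$ and every $m$-bit learner, there is such an instance on which the first episode costs at least $\frac B5\binom{p+\ell}{p}$ with probability at least $0.9$, and
$$\mathbb E R_K\ge\frac B{10}\binom{p+\ell}{p}.$$

**Corollary 5.2.** Let $d\to\infty$.

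(a) Fix $\delta\in(0,1]$. If $m\le d^{2-\delta}$, $H\ge d^4$ and $\log H=d^{o(1)}$, then every $m$-bit learner has worst-case expected regret at least $BH^{1-o(1)}/d^4$.

(b) If $m=o(d^2)$, there are horizons with $\log H=d^{o(1)}$ at which every $m$-bit learner has worst-case expected regret at least $Bd^{\omega(1)}$, even for $K=1$.

**Theorem 5.3 (Upper bound).** Under Assumption 3.1, Algorithm 1 satisfies the following.

(a) With the estimator GRAD, it uses $O(d\iota^3)$ bits and $\mathbb ER_K=\tilde O(dB\sqrt K+d^{14}BH)$.

(b) With the estimator CUT, it uses $O(d^2\iota^4)$ bits and $\mathbb ER_K=\tilde O(dB\sqrt K+d^{10}B)$.

**Remark 5.4.** Suppose $H=d^{\omega(1)}$ and $\iota=d^{o(1)}$. For $d^{1+\delta}\le m\le d^{2-\delta}$, the minimax regret of one episode is $BH^{1\pm o(1)}$. With $d^{2+o(1)}$ bits it drops to at most $BH^{o(1)}$. For unit costs, this is a drop from $B^{2\pm o(1)}$ to at most $B^{1+o(1)}$. Wherever the lower bound of Min et al. (2022) also applies, the minimax regret in the first memory range is
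$$\tilde\Theta(dB\sqrt K)+BH^{1\pm o(1)}.$$

## 6 Proof Sketch

We state the main lemmas here. Complete proofs are in the appendices.

### 6.1 Analysis of the Hard Instance

For measurable $h:\mathbb R^\nu\to[0,1]$ and a standard Gaussian vector $Z$, define
$$[h]=\sup_{x\in\mathbb R^\nu,\ \sigma>0}\sigma^q\,\mathbb E\,h(x+\sigma Z).$$
We apply this to the probability of predicting accurately at one fixed test, viewed as a function of the unknown. The exponent $q$ does not depend on $\nu$, so composing with a frame does not increase $[h]$. The next lemma handles a completed subtree.

**Lemma 6.1 (Forgetting a frame).** Let $4q<\nu\le5pq$, and let $A$ be a uniform $(\nu-4q)\times\nu$ frame. Suppose $[h_\mu]\le\Lambda$ for all $\mu\in\{0,1\}^m$. For any probability kernel $Q$, the function
$$\bar h(x)=\mathbb E_A\sum_\mu Q(\mu\mid A,Ax)\,h_\mu(x)$$
satisfies $[\bar h]\le\Gamma^q\Lambda$.

Working backward from a test, we use this lemma at most $\ell$ times, however many tests came before.

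### 6.2 Analysis of the Algorithm

First, a few policies expose any substantial error in an estimate.

**Lemma 6.2 (Probing).** Let $s$ be a state, $\emptyset\ne\Pi'\subseteq\Pi$, $\hat\theta\in\Theta$, and $\zeta\in(0,1]$ with $\log(1/\zeta)=O(\iota)$. There is a list $\mathrm{Probe}(s,\Pi',\hat\theta,\zeta)$ of policies in $\Pi'$ with the following property. If $\theta\in\Theta$ and $\max_{\pi\in\Pi'}D_\pi(\theta,\hat\theta)>\zeta$, then the average of $D_\pi(\theta,\hat\theta)$ over the list is at least $\kappa\zeta$. Here $\kappa\le1$ and $\kappa\asymp1/(d^3\iota)$.

For compact $\mathcal C\subseteq\Theta$, let $\theta_0$ be the average of a barycentric spanner (Lemma E.2). Suppressing $(s,a)$ in the kernels, put
$$\Delta(s')=\max_{\theta,\theta'\in\mathcal C}|P_\theta(s')-P_{\theta'}(s')|,\qquad w(s,a)=\sum_{s'}\frac{\Delta(s')^2}{P_{\theta_0}(s')}.$$
For a trial, let $w_t=w(s_t,a_t)$ and $Y_{\mathcal C}=\min\{1,\sum_tw_t\}$.

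**Lemma 6.3 (Linearization).** Fix a start state and a policy $\pi$ with $D_\pi(\theta,\theta')\le\zeta$ for all $\theta,\theta'\in\mathcal C$. There is a vector $x_\pi$ such that every $\theta\in\mathcal C$ satisfies
$$\mathbb E_\theta Y_{\mathcal C}\le C_2d^3\zeta,\qquad|\mathbb E_\theta f-\langle x_\pi,\theta\rangle|\le C_2d^3\zeta .$$

**Lemma 6.4 (Estimation).** Let $\mathcal C\subseteq\Theta$ be compact with $\theta^*\in\mathcal C$. Let $0<\alpha\le W\le1$ with $\log(1/\alpha)=O(\iota)$. Consider $M$ trials with adaptively chosen start states and policies, each satisfying $\mathbb E_{\theta^*}Y_{\mathcal C}\le W$. Let $D_k$ be the value of $D_\pi(\theta^*,\hat\theta)$ for trial $k$. Each of the following estimators ensures $\mathbb E\sum_{k\le M}D_k\le\alpha M$:

- GRAD, with run length $M=\tilde O(dTW/\alpha^2)$ and $O(d\iota)$ bits;
- CUT, with run length $M=\tilde O(d^3/\alpha)$ and $O(d^2\iota^2)$ bits.

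With GRAD, localization in phase $j$ takes $\tilde O(2^jd^{14}T)$ episodes, each with excess loss $O(2^{-j})$. This gives the additive term.

## 7 Conclusions

Quadratic memory is necessary for horizon-free regret in linear mixture SSPs, and it is sufficient up to logarithmic factors. Nearly linear memory retains the optimal $\sqrt K$ term, at an additive price whose exponent in $H$ is exactly one.

The powers of $d$ in our additive terms do not match. Algorithm 1 also uses unrestricted time and scratch space within a step, and we leave an efficient version open.

## A Proof of Theorem 5.1 and Corollary 5.2

**The instance is valid.** Note that $N\le(p+1)^\ell$ and $q\ge\sqrt d\ge12p$. Before padding, the length of a test is at most
$$2+q\lceil\log_2(1+4\sqrt n/\epsilon)\rceil+qJ\le4qJ\lesssim d^3\ell(4\Gamma^2)^\ell .$$
This is at most $L$ when $C_0$ is large enough.

Set $\theta^*=\sqrt2\,(z/(2\sqrt n),0,\dots,0,1)$, so that $\|\theta^*\|\le2$. Give the two outcomes of a sign with row $x$ the features $(\pm x,0,\dots,0,1)/(2\sqrt2)$. Give any other transition, of known probability $P$, the feature $(0,\dots,0,P/\sqrt2)$. These features produce the stated kernel, and $\|\sum_{s'}\phi(s'|s,a)V(s')\|^2\le1/2$ for $V$ with values in $[0,1]$.

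By Hoeffding's inequality, each test satisfies
$$\Pr(\|\tilde y-Uz\|_\infty>\epsilon)\le2qe^{-J\epsilon^2/(8n)}\le\frac1{100N}.\tag{1}$$
A policy that knows $z$ can write a grid point within $\epsilon$ of $Uz$, so it passes each new test with probability at least $0.99$. Each test costs $Lc_{\min}\in[B/5,B/4]$. Hence
$$Lc_{\min}\le V^*(s_{\rm init})\le1.02Lc_{\min},\qquad\max_sV^*(s)\le2.02Lc_{\min}\le B.$$

**An ideal process.** Draw $z\sim\mathcal N(0,I_n)$ and modify the first episode in two ways:

- Signs use the unrounded frames, with probabilities clipped to $[0,1]$. States still show the rounded frames.
- The process continues after a pass as if the test had failed.

Suppose $\|z\|\le2\sqrt n$. Then no clipping occurs, and each sign probability changes by at most $1/(100NL)$. The two processes can therefore be coupled to agree until the first pass, except with probability $0.01$. From now on, frames are unrounded.

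**One test.** Fix a leaf $(i_1,\dots,i_p)$. Let $E$ be the event that its prediction satisfies $\|\hat y-Uz\|_\infty\le3\epsilon$.

For $1\le j\le p$ and $0\le k\le i_j$, consider the following experiment. Fix a memory string $\mu$ and the first $j-1$ frames $\mathbf A$ on the path to the leaf. Start the ideal process at the entry state of the first test below $(i_1,\dots,i_{j-1},k)$, and draw all other frames afresh. This entry state is determined by $\mathbf A$, and the time at which it occurs is deterministic.

Every test from there up to our leaf lies below $(i_1,\dots,i_{j-1})$. So the probability of $E$ depends on $z$ only through $x=A_{j-1}\cdots A_1z$. Call this probability $h_{j,k}^{\mu,\mathbf A}(x)$. Define $h_{p+1,0}^{\mu,\mathbf A}$ in the same way, starting at our leaf with all $p$ frames fixed. Put $\Lambda_{j,k}=\sup_{\mu,\mathbf A}[h_{j,k}^{\mu,\mathbf A}]$. Three bounds hold.

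1. The prediction precedes the signs of its test. Thus $h_{p+1,0}^{\mu,\mathbf A}$ is a mixture of indicators of cubes of side $6\epsilon$ in $\mathbb R^q$. Bounding the Gaussian density gives $\Lambda_{p+1,0}\le(6\epsilon/\sqrt{2\pi})^q\le(3\epsilon)^q$.

2. Conditioning on the next frame gives $h_{j,i_j}^{\mu,\mathbf A}(x)=\mathbb E_Ah_{j+1,0}^{\mu,(\mathbf A,A)}(Ax)$. For each frame $A$, the vector $AZ$ is standard Gaussian. Hence $\Lambda_{j,i_j}\le\Lambda_{j+1,0}$.

3. Let $k<i_j$, and let $A$ be the frame of $(i_1,\dots,i_{j-1},k)$. For fixed $(\mu,\mathbf A)$, the law of the memory after this subtree depends only on $(A,Ax)$. The next entry state contains nothing from the subtree. Lemma 6.1, applied to the functions $h_{j,k+1}^{\mu',\mathbf A}$, gives $\Lambda_{j,k}\le\Gamma^q\Lambda_{j,k+1}$.

Since $\sum_ji_j\le\ell$, we obtain
$$\Pr(E)\le\Lambda_{1,0}\le(3\epsilon\Gamma^\ell)^q=2^{-q\ell}.$$

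**All tests.** The union of the events $E$ has probability at most $((p+1)2^{-q})^\ell\le0.01$. A pass implies either $E$ or the event in (1). Including the coupling error, the probability that $\|z\|\le2\sqrt n$ and the real learner passes some test is at most $0.03$.

By Chebyshev's inequality, $\Pr(\|z\|>2\sqrt n)\le2/(9n)\le0.01$. So for some admissible $z$, the learner runs all $N$ tests with probability at least $0.9$. Each later episode has expected cost at least $V^*(s_{\rm init})$. As $N\ge3$,
$$\mathbb ER_K\ge(0.9N-1.02)Lc_{\min}\ge BN/10.\qquad\square$$

**Proof of Corollary 5.2.** We may enlarge $m$ so that $m\ge d$.

For (a), take $p=\lfloor d^{\delta/2}/12\rfloor$ and $\ell=\lfloor\log(H/d^3)/\log(C_0p)\rfloor$. For large $d$ we have $C_0p\le d$, so $\ell\ge1$ and $(C_0p)^\ell\ge H/d^4$. Since $\ell=d^{o(1)}$,
$$N\ge(p/\ell)^\ell=(C_0p)^{(1-o(1))\ell}\ge H^{1-o(1)}/d^4.$$

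For (b), take $p=\lfloor\min\{d/(12\sqrt m),\log d\}\rfloor$, which tends to infinity. Put $\ell=\lceil d^{1/\sqrt p}\rceil$ and $H=d^3(C_0p)^\ell$. Then $\log H=d^{o(1)}$, and $N\ge(\ell/p)^p\ge d^{\sqrt p/2}$ for large $d$. $\square$

## B Proof of Theorem 5.3

Let $F_\pi$ be the true expected loss of a trial of $\pi$ from $s_{\rm init}$.

**The class $\Pi$ contains a good policy.** Let $\theta'$ be a net point within $\xi=1/(4KT)$ of $\theta^*$, and let $\pi'$ be its policy. Corresponding transitions differ by at most $\xi$ in total variation, so trials differ by at most $1/(4K)$.

Under $(\theta',\pi')$, split a trajectory into segments, ending each when its cost reaches $2B$. A segment costs less than $3B$. Given the past, it is completed with probability at most $1/2$, by Markov's inequality. A failed trial costs at least $\bar B\ge3B\lceil\log_2(4K)\rceil$, so failure has probability at most $1/(4K)$. Under $\theta^*$, therefore, $\pi'$ fails with probability at most $1/(2K)$ from every state.

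For the true optimal action at any $s\ne g$, we have $(1-\xi H)c+P_{\theta'}V^*\le V^*$. Iterating shows that the optimal value under $\theta'$ is at most $V^*/(1-\xi H)$. Since $\xi H\le1/(4K)$,
$$45\bar B\min_{\pi\in\Pi}F_\pi\le V^*(s_{\rm init})+O(\bar B/K).\tag{2}$$

**Rescue trials.** Condition on the history before a rescue policy is drawn. If $\max_{\pi\in\Pi}D_\pi(\theta^*,\hat\theta)\le1/100$, all success probabilities are estimated within $0.1$. The greedy policy then succeeds with probability at least $0.3$. Otherwise Lemma 6.2 applies. In both cases,
$$1\le7\Pr(\text{success})+(200/\kappa)\,\mathbb E D_k.$$

Let $\tau$ be the number of rescue trials, truncated at an arbitrary finite level. Let $M_0$ be their run length, and let $N_f$ count the failed main trials. At most $N_f$ rescue trials succeed, and at most $1+\tau/M_0$ runs begin. Apply Lemma 6.4 to each run, padding an unfinished run with fictitious trials. This gives
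$$\mathbb E\tau\le7\mathbb EN_f+\tfrac12(M_0+\mathbb E\tau).$$
Thus $\mathbb E\tau\le14\mathbb EN_f+M_0$, and monotone convergence removes the truncation. Each rescue trial costs at most $3\bar B$. Writing $\pi_k$ for the policy of the $k$-th main trial, the definition of $f$ and (2) give
$$\mathbb ER_K\le45\bar B\;\mathbb E\sum_{k=1}^K\Big(F_{\pi_k}-\min_{\pi\in\Pi}F_\pi\Big)+O(\bar BM_0).\tag{3}$$

**Main trials.** Phase $j$ takes at least $4^j$ episodes, so $O(\log(2K))$ phases begin. Each $\mathcal C_j$ is compact. Any two of its points are close to a common kept estimate. Since $\sqrt D$ is a metric,
$$D_\pi(\theta,\theta')\le\zeta_j\qquad(\theta,\theta'\in\mathcal C_j,\ \pi\in\Pi_j).\tag{4}$$

Suppose $\theta^*\in\mathcal C_{j-1}$. The choice $W=2^{1-j}$ is valid: this is trivial for $j=1$, and follows from (4) and Lemma 6.3 for $j>1$. By Lemmas 6.2 and 6.4, a kept estimate violates the closeness condition for $\theta^*$ with probability at most
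$$\frac{\kappa\zeta_j/16}{\kappa\zeta_j/4}=\frac14 .$$
With $O(\iota)$ independent runs, $\theta^*\in\mathcal C_j$ except with probability $K^{-2}$.

Now suppose $\theta^*\in\mathcal C_j$. Lemma 6.3 gives $F_\pi=\langle\bar x_\pi,\bar\theta\rangle+e_\pi$ on $\Pi_j$, for some $\bar\theta$ and with $|e_\pi|\le2^{-j}/(4\sqrt d)$. Because $\mathbb E_\rho\bar x_\pi\bar x_\pi^\top=I$,
$$\|\mathbb Eb-\bar\theta\|=\|\mathbb E_\rho e_\pi\bar x_\pi\|\le2^{-j}/(4\sqrt d).$$
The summands of $b$ have norm at most $\sqrt d$. By the variance bound and McDiarmid's inequality, $O(4^jd^2\iota)$ trials give $\|b-\mathbb Eb\|\le2^{-j}/(4\sqrt d)$ except with probability $K^{-2}$. Accumulating costs and coordinates with $O(\iota)$ bits each adds at most the same error.

Every score is then within $2^{-j}$ of $F_\pi$. By induction, outside the exceptional events, the best policy in $\Pi$ survives, and each policy played in phase $j$ has excess loss at most $8\cdot2^{-j}$.

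The exceptional events contribute $O(1)$ to the sum in (3). In each phase, elimination contributes
$$O\big(2^{-j}\min\{K,4^jd^2\iota\}\big)=O(d\sqrt{K\iota}).$$
Localization has $1/\alpha=\tilde O(2^jd^{13/2})$. It therefore contributes $\tilde O(d^{14}T)$ with GRAD and $\tilde O(d^{19/2})$ with CUT. Finally, $M_0$ is $\tilde O(d^7T)$ or $\tilde O(d^6)$, respectively. Substituting in (3) proves both regret bounds.

**Memory.** The learner stores $O(\iota^2)$ estimator states, one vector $b$ per phase, the index of its current policy, and counters. It recomputes all sets, estimates and designs from these. $\square$

## C Proof of Lemma 6.1

Replacing each $h_\mu$ by $h_\mu(x+\sigma\,\cdot)$ multiplies $[h_\mu]$ by $\sigma^{-q}$, and $Q$ can be reparametrized accordingly. It therefore suffices to prove $\mathbb E\bar h(Z)\le\Gamma^q\Lambda$.

**Separating the unobserved directions.** Let $G$ be a standard Gaussian $\nu\times4q$ matrix. We have $\mathbb E\|G\|\le\sqrt\nu+\sqrt{4q}$ (Davidson and Szarek, 2001). So $\mathcal G=\{\|G\|\le4\sqrt\nu\}$ has probability at least $1/2$.

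Draw $G$ conditioned on $\mathcal G$, and then draw $A$ uniformly among frames with $AG=0$. By rotational invariance, $A$ is uniform.

Put $\gamma^2=1/(32\nu)$, so that $\gamma^2GG^\top\preceq I/2$ on $\mathcal G$. Given $(G,A)$, write $Z=Z_0+\gamma Gu$ with independent
$$Z_0\sim\mathcal N(0,I-\gamma^2GG^\top),\qquad u\sim\mathcal N(0,I_{4q}).$$
Then $AZ=AZ_0$, so the choice of $\mu$ does not depend on $u$. The covariance of $Z_0$ is at most $I$ and has determinant at least $2^{-4q}$. Its density is thus at most $4^q$ times the standard Gaussian density.

Put $F_\mu(x,G)=\mathbb E_uh_\mu(x+\gamma Gu)$. Changing the density of $Z_0$ and then removing the conditioning on $\mathcal G$, we get
$$\mathbb E\bar h(Z)\le2\cdot4^q\sup_x\mathbb E_G\max_\mu F_\mu(x,G)\le2\cdot4^q\sup_x\Big(\sum_\mu\mathbb E_GF_\mu(x,G)^q\Big)^{1/q}.\tag{5}$$

**Bounding the moment.** For independent copies $u_1,\dots,u_q$ of $u$,
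$$\mathbb E_GF_\mu(x,G)^q=\mathbb E\prod_{t=1}^qh_\mu(x+\gamma Gu_t).$$
Let $\rho_t$ be the distance from $u_t$ to the span of its predecessors. Given all the $u_i$ and $Gu_1,\dots,Gu_{t-1}$, the vector $Gu_t$ is Gaussian with covariance $\rho_t^2I$. Integrating from $t=q$ down to $t=1$ bounds the expectation by $\mathbb E\prod_t\Lambda(\gamma\rho_t)^{-q}$.

The $\rho_t^2$ are independent chi-squared variables with $4q-t+1>3q$ degrees of freedom. Hence
$$\mathbb E\rho_t^{-2q}=\prod_{i=1}^q(4q-t+1-2i)^{-1}\le q^{-q},$$
and so $\mathbb E\rho_t^{-q}\le q^{-q/2}$. Using $m\le q^2$ and $\nu\le5pq$ in (5),
$$\mathbb E\bar h(Z)\le2\cdot4^q\cdot2^{m/q}(32\nu/q)^{q/2}\Lambda\le(16\sqrt{160p})^q\Lambda\le\Gamma^q\Lambda.\qquad\square$$

## D Proof of Other Technical Lemmas

We begin with a chain rule of the kind familiar from Hellinger processes (Jacod and Shiryaev, 2003).

**Lemma D.1.** Let $P,Q$ be the laws of the same trial under $\theta,\theta'$. Let $\delta_t=D(P_\theta(\cdot|s_t,a_t),P_{\theta'}(\cdot|s_t,a_t))$ and $Y=\min\{1,\sum_t\delta_t\}$. Then
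$$\tfrac14\mathbb E_PY\le D(P,Q)\le24\,\mathbb E_PY.$$

*Proof.* Let $P^\circ$ be the trial law with transitions proportional to $\sqrt{P_\theta P_{\theta'}}$, chosen arbitrarily where this vanishes identically. Then $\sqrt{PQ}=P^\circ\prod_t(1-\delta_t/2)$. Since $Y/3\le1-\prod_t(1-\delta_t/2)\le Y$,
$$\tfrac23\mathbb E_{P^\circ}Y\le D(P,Q)\le2\mathbb E_{P^\circ}Y.$$
The first claim follows from $P\le(\sqrt P-\sqrt Q)^2+2P^\circ$.

For the second, stop before the transition at which $\sum_t\delta_t$ would exceed one. The stopped trajectory determines $Y$. On stopped trajectories, $\prod_t(1-\delta_t/2)\ge1/2$, so
$$P^\circ\le2\sqrt{PQ}\le6P+\tfrac14(\sqrt P-\sqrt Q)^2.$$
Stopping does not increase $D$. Hence $\mathbb E_{P^\circ}Y\le6\mathbb E_PY+\frac12\mathbb E_{P^\circ}Y$, which gives the claim. $\square$

**Proof of Lemma 6.2.** For $u\in\mathbb R^d$, write $x_{s'}=\langle\phi(s'|s,a),u\rangle$ and define
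$$\psi_{s,a}(u)=\sum_{s'}\frac{x_{s'}^2}{P_{\hat\theta}(s'|s,a)+|x_{s'}|},\qquad|u|_\pi^2=\mathbb E^\pi_{\hat\theta}\min\Big\{1,\sum_t\psi_{s_t,a_t}(u)\Big\}.$$
For $b\ge0$, the map $x\mapsto x/\sqrt{b+x}$ is increasing and subadditive on $[0,\infty)$. By Minkowski's inequality, $|\cdot|_\pi$ is subadditive. Also $|\lambda u|_\pi\le|u|_\pi$ for $|\lambda|\le1$.

For $u=\theta-\hat\theta$, the quantity $\psi_{s,a}(u)$ lies between $1/2$ and $4$ times the one-step value of $D$. Lemma D.1 gives
$$D_\pi(\theta,\hat\theta)/48\le|\theta-\hat\theta|_\pi^2\le16D_\pi(\theta,\hat\theta).\tag{6}$$
Put $\beta=\sqrt{\zeta/48}/(2d)$ and $\xi=\beta^2/(2T)$. Assumption 3.1 gives $\psi_{s,a}(u)\le2\|u\|$, so $|u|_\pi\le\beta$ whenever $\|u\|\le\xi$.

Start with the ball $\mathcal U$ of radius $2C_\theta$. While some $u\in\mathcal U$ and $\pi\in\Pi'$ have $|u|_\pi>2d\beta$, append $\pi$ to the list and intersect $\mathcal U$ with $\{|\cdot|_\pi\le\beta\}$.

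To count the iterations, let $u_1,\dots,u_d$ maximize $|\det|$ in the new set, and write $u=\sum_i\lambda_iu_i$. Some $|\lambda_i|$ exceeds two, since otherwise $|u|_\pi\le2d\beta$. Exchanging $u_i$ for $u$ shows that the largest determinant has at least halved. It stays between $\xi^d$ and $(2C_\theta)^d$, so the list has $O(d\iota)$ members. If it is empty, add any policy.

If $\max_\pi D_\pi(\theta,\hat\theta)>\zeta$, then (6) shows that $\theta-\hat\theta$ is outside the final set. So some listed policy has $|\theta-\hat\theta|_\pi>\beta$. For it, $D_\pi(\theta,\hat\theta)\ge\beta^2/16\gtrsim\zeta/d^2$. Averaging over the list finishes the proof. $\square$

**Proof of Lemma 6.3.** Write $P_i=P_{\theta_i}$ for the spanner, $P_0=P_{\theta_0}$ and $Y=Y_{\mathcal C}$. Fix $\theta\in\mathcal C$. The spanner property gives $P_\theta,P_i\le dP_0$ and $\Delta\le2\sum_i|P_i-P_\theta|$. Hence
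$$w\le8d^2\sum_i\sum_{s'}\frac{(P_i-P_\theta)^2}{P_i+P_\theta}\le16d^2\sum_iD(P_i,P_\theta).$$
Lemma D.1 now gives $\mathbb E_\theta Y\le64d^3\zeta$, which is the first claim. As $D(P_\theta,P_0)\le w$, Lemmas D.1 and E.1 also give
$$D_\pi(\theta,\theta_0)+\mathbb E_{\theta_0}Y\lesssim d^3\zeta.\tag{7}$$

Let $x_t=P_\theta(s_{t+1}|s_t,a_t)/P_0(s_{t+1}|s_t,a_t)-1$, and let $\mathcal L=\prod_t(1+x_t)$ be the likelihood ratio. Let $S_1$ and $S_2$ be the sums of $x_t$ and of $x_t^2$ over the steps with $w_1+\dots+w_t\le1$.

This selection of steps is predictable and does not depend on $\theta$. Under $\theta_0$, the $x_t$ are martingale differences with conditional variance at most $w_t$. So $\mathbb E_{\theta_0}S_1^2=\mathbb E_{\theta_0}S_2\le\mathbb E_{\theta_0}Y$. We claim that
$$|\mathcal L-1-S_1|\lesssim(\sqrt{\mathcal L}-1)^2+S_1^2+S_2+Y.\tag{8}$$

If $S_1^2+S_2+Y\le1/4$, no step is omitted and all $|x_t|\le1/2$. Then $|\log\mathcal L-S_1|\le S_2$, and (8) follows from $|e^y-1-y|\le y^2$ for $|y|\le1$. Otherwise, the left side is at most $2(\sqrt{\mathcal L}-1)^2+4+S_1^2$, and $4\le16(S_1^2+S_2+Y)$.

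By (7) and (8), $\mathbb E_\theta f=\mathbb E_{\theta_0}[\mathcal Lf]$ is within $O(d^3\zeta)$ of $\mathbb E_{\theta_0}[(1+S_1)f]$. The latter is affine in $\theta$, and hence linear on $\Theta$. $\square$

**Proof of Lemma 6.4.** Both estimators keep a convex set $\mathcal K$ and a linear function $\Psi$, initially zero. The estimate $\hat\theta$ lies in the relative interior of $\mathcal K$ and is frozen during each trial. Volumes are taken in the affine hull. An observed transition defines the nonnegative linear function
$$r_t(\theta)=P_\theta(s_{t+1}|s_t,a_t)/P_{\hat\theta}(s_{t+1}|s_t,a_t).$$
If the denominator vanishes, then so does the numerator throughout $\mathcal K$.

We store $\Psi$ by its values on a spanner of $\mathcal K$, rounded after each step to multiples of $1/(dMT)$. On $\mathcal K$, the rounding error is at most $1/M$ per trial.

*GRAD.* Let $\mathcal K=\operatorname{conv}\mathcal C$, and let $\mathcal Z(\Psi)$ be the logarithm of the average of $e^\Psi$ over $\mathcal K$. Let $\mathbb E_\Psi$ refer to the log-concave distribution on $\mathcal K$ with density proportional to $e^\Psi$ at the start of the trial. The estimate $\hat\theta$ is its mean. Each step adds $\eta r_t$ to $\Psi$, where $\eta=c\alpha/(TW)$ and $c$ is a small absolute constant. Both the current $\Psi$ and its value at the start of the trial are stored.

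Put $X=\sum_t(r_t-1)$. Lemma E.3 gives $\mathbb E_\Psi(r_t-1)^2\le C_1$, so $\mathbb E_\Psi X^2\le C_1T^2$. Since $\eta\le c/T$, the same lemma gives
$$\log\mathbb E_\Psi e^{\eta X}\le C_1\eta^2\mathbb E_\Psi X^2\le1.\tag{9}$$
This also holds for a partial trial. Including rounding, we always have $\mathcal Z\le2M+1$, and $\Psi\ge-1$ on $\mathcal K$.

For $\theta\in\mathcal K$ and $0<\lambda<1$, integrating over $(1-\lambda)\theta+\lambda\mathcal K$ gives
$$\mathcal Z(\Psi)\ge d\log\lambda+(1-\lambda)\Psi(\theta)-1.$$
Taking $\lambda=1/2$ shows that $\Psi\lesssim M+d$, which proves the memory bound. Taking $\lambda=1/(M+d)$ shows that the potential $\Phi=\mathcal Z(\Psi)-\Psi(\theta^*)$ is at least $-O(d\log(M+d))$. It starts at zero.

Condition on the start of a trial and on its policy. Let $\chi_t^2=\sum_{s'}(P_{\theta^*}-P_{\hat\theta})^2/P_{\hat\theta}$ at $(s_t,a_t)$, and let $\mathcal X=\mathbb E\sum_t\chi_t^2$. Then $\mathbb EX(\theta^*)=\mathcal X$.

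Write $r_{t,s'}$ for $r_t$ when the next state is $s'$. The conditional mean of $r_t-1$ is
$$\sum_{s'}(P_{\theta^*}-P_{\hat\theta})(s')\,(r_{t,s'}-1),$$
whose $L^2$ norm under $\mathbb E_\Psi$ is at most $\sqrt{C_1}\chi_t$. Splitting $X$ into its martingale and predictable parts gives
$$\mathbb E\,\mathbb E_\Psi X^2\le2\,\mathbb E\sum_tv_t+2C_1T\mathcal X,\qquad v_t=\sum_{s'}P_{\theta^*}(s')\,\mathbb E_\Psi(r_{t,s'}-1)^2\le C_1.$$

We also have $v_t\lesssim w_t$, term by term:

- If $\Delta\le P_{\theta_0}/2$, then $P_{\theta^*}\le3P_{\theta_0}/2$ and $|r_{t,s'}-1|\le2\Delta/P_{\theta_0}$. The term is at most $6\Delta^2/P_{\theta_0}$.
- Otherwise, the term is at most $C_1(P_{\theta_0}+\Delta)\le6C_1\Delta^2/P_{\theta_0}$.

Hence $\sum_tv_t\lesssim TY_{\mathcal C}$. By (9), the expected change of $\Phi$ over the trial is at most
$$-\eta\mathcal X+O\big(\eta^2T(W+\mathcal X)\big)+2/M\le-\eta\mathcal X/2+O(\eta^2TW)+2/M.$$
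Lemma D.1 gives $D_k\le24\mathcal X$. Summing over trials,
$$\mathbb E\sum_{k\le M}D_k\lesssim\frac{d\log(M+d)}\eta+M\eta TW.$$
For small enough $c$ and a suitable $M=O(d\iota TW/\alpha^2)$, the left side is at most $\alpha M$.

*CUT.* Start with $\mathcal K=\Theta$, and let $\hat\theta$ be the centroid of $\mathcal K$. Each step adds $r_t-1$ to $\Psi$. Put $\beta=4\log M+2$ and $\lambda=1/(MT)$. After a trial, remove $\{\Psi<-\beta\}$ from $\mathcal K$ and reset $\Psi$ if two conditions hold:

- the cut removes at least a quarter of the volume;
- it leaves volume at least $\lambda^d\operatorname{vol}\Theta$.

There are $O(d\log(MT))$ cuts. Lemma E.4 gives $r_t\le d+1$ on $\mathcal K$, so each cut takes $O(d\iota)$ bits.

Let $\Psi^\circ$ be the unrounded function. For trial $k$, the conditional mean of $\prod_tr_t(\theta^*)^{-1/2}$ is $1-D_k/2\le e^{-D_k/2}$. Apply Ville's inequality from each of the $M$ possible starting trials, and use $r-1\ge\log r$. With probability at least $1-1/M$, after every trial,
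$$\Psi^\circ(\theta^*)\ge\sum_{k\text{ since the last cut}}D_k-4\log M.\tag{10}$$

Assume (10). Since $\Psi^\circ\ge-MT$ on $\Theta$, we have $\Psi^\circ\ge1-\beta$ on $(1-\lambda)\theta^*+\lambda\Theta$. This set is therefore never cut, and the second condition always holds.

Suppose $\Psi^\circ(\theta^*)>4d^2(\beta+1)$. We have $\Psi^\circ(\hat\theta)=0$, so the point $\theta^-=\hat\theta-(\theta^*-\hat\theta)/d$ of $\mathcal K$ satisfies $\Psi^\circ(\theta^-)<-4d(\beta+1)$. Then $\Psi<-\beta$ on
$$\tfrac1{4d}\theta^-+\big(1-\tfrac1{4d}\big)\big(\mathcal K\cap\{\Psi^\circ\le0\}\big).$$
By Lemma E.4, this set has relative volume at least $3/(4e)>1/4$, so a cut occurs.

By (10), the $D_k$ therefore sum to $O(d^2\beta)$ between cuts and after the last cut. The exceptional event contributes at most two in expectation. Thus $\mathbb E\sum_kD_k\lesssim d^3\log^2(MT)$, which is at most $\alpha M$ for a suitable $M=O(d^3\iota^2/\alpha)$. $\square$

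## E Auxiliary Lemmas

**Lemma E.1 (Standard Hellinger inequalities).** The function $\sqrt D$ is a metric and bounds the total variation distance. Moreover, $D(P,Q)\le\sum(P-Q)^2/(P+Q)\le2D(P,Q)$. For $Y\in[0,1]$, we have $\mathbb E_QY\le2\mathbb E_PY+2D(P,Q)$.

**Lemma E.2 (Awerbuch and Kleinberg, 2008).** A nonempty compact $\mathcal C\subset\mathbb R^d$ contains at most $d$ points $\theta_i$ such that every point of $\operatorname{conv}\mathcal C$ equals $\sum_i\lambda_i\theta_i$ with all $|\lambda_i|\le1$. For $\mathcal C\subseteq\Theta$, the coefficients necessarily sum to one.

**Lemma E.3 (Borell, 1974).** An affine function $X$ of a log-concave random vector satisfies $(\mathbb E|X|^k)^{1/k}\lesssim k\,\mathbb E|X|$ for $k\ge1$. Taking $k=2$, and expanding the exponential, gives an absolute constant $C_1\ge1$ such that:

- if $X\ge0$ and $\mathbb EX=1$, then $\mathbb E(X-1)^2\le C_1$;
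- if $\mathbb EX=0$ and $\mathbb EX^2\le1/C_1$, then $\log\mathbb Ee^X\le C_1\mathbb EX^2$.

**Lemma E.4 (Grünbaum, 1960; Minkowski–Radon).** Let $\mathcal K$ be a convex body of dimension at most $d$ with centroid $\hat\theta$. Every closed halfspace containing $\hat\theta$ contains at least a $1/e$ fraction of its volume. Also, $\hat\theta-(\theta-\hat\theta)/d\in\mathcal K$ for all $\theta\in\mathcal K$.

**Lemma E.5 (Kiefer and Wolfowitz, 1960).** For finitely many $x_\pi\in\mathbb R^d$, there are a distribution $\rho$ and an invertible linear change of coordinates $x_\pi\mapsto\bar x_\pi$ on their span such that $\mathbb E_\rho\bar x_\pi\bar x_\pi^\top=I$ and $\|\bar x_\pi\|^2\le d$ for every $\pi$.
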